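# A SHORT PROOF FOR THE ROUNDED CLIQUE INEQUALITIES OF THE BIPARTITE BOOLEAN QUADRIC POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sripratak, Punnen and Stephen showed that the rounded clique inequalities are valid for the linear relaxation of the Bipartite Boolean Quadric Polytope, that none of them defines a facet, and that they can be tight only for one special choice of parameters. We derive all three statements from a single identity, which writes the slack of such an inequality as a convex combination of four nonnegative integers. The identity also gives the exact face in the tight case and the best possible right-hand side. Separately, we give a short proof that keeping integrality on just one of the three groups of variables yields the same polytope.

*Key words and phrases.* 0-1 quadratic programming, Boolean quadric polytope, bipartite graph, valid inequalities, averaging.

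## 1. Introduction

The *Bipartite Boolean Quadratic Programming Problem* asks for the maximum of $x^TQy+cx+dy$ over $x\in\{0,1\}^m$ and $y\in\{0,1\}^n$. In graph terms, one looks for a heaviest biclique in a complete bipartite graph with weights on its vertices and edges. We write $I$ and $J$ for the two sides of this graph, where $|I|=m\ge1$ and $|J|=n\ge1$. No order between $m$ and $n$ is assumed.

The usual linearization [8, 9] replaces each product $x_iy_j$ by a variable $z_{i,j}$ subject to

$$1-x_i-y_j+z_{i,j}\ge0,\qquad x_i-z_{i,j}\ge0,\qquad y_j-z_{i,j}\ge0,\qquad z_{i,j}\ge0. \tag{1.1}$$

Let $\mathrm{BQP}^{m,n}_{LP}$ be the set of real points $\omega=(x,y,z)$ satisfying (1.1) for all $i\in I$ and $j\in J$. The convex hull of its integer points is the *Bipartite Boolean Quadric Polytope* $\mathrm{BQP}^{m,n}$. This polytope has also been studied with multiple-choice constraints [2] and in connection with complementarity constraints [5].

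For the complete graph, Padberg [9] found a family of facets called clique inequalities. Sripratak, Punnen and Stephen [11] carried them over to the bipartite setting by fixing the variables of the missing edges at one; their results also appear in the thesis [10]. Their central result on this rounding procedure [11, Theorem 3.13] is that the resulting inequalities hold on $\mathrm{BQP}^{m,n}_{LP}$, are never facet-defining, and are tight only in one special case.

The proof in [11] has three cases. The last has three subcases, and the final subcase requires two thresholds involving square roots, a quartic estimate, a check of small values and a separate two-part analysis of equality. We know of no other proof of the whole theorem.

The validity statement alone can also be deduced from Padberg's inequalities and a theorem of Luedtke, Namazifar and Linderoth [7]; see also [4, Theorem 4]. By that theorem, the constraints (1.1) give the exact convex hull of the graph of a bipartite bilinear function with positive coefficients. Our proof uses neither result.

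In this paper, we average (1.1) over the edges of the biclique that supports the inequality. This reduces the theorem to evaluating the slack at four points. Averaging over symmetries is a standard device for linear programs [3] and for correlation polytopes [1]. It is also classical that the constraints (1.1) for one edge describe a tetrahedron; see [8] and [6, Example 1]. Writing a slack through products of consecutive integers is the usual argument for clique inequalities, and two of our four values already occur in the easier cases of [11]. Our contribution is to combine these ideas into one identity that covers all parameters.

Section 2 contains the averaging lemma and an independent short proof of [11, Theorems 2.3 and 2.4]. Section 3 proves the main theorem. Statement numbers for [11] refer to its preprint version.

## 2. Basic Properties of $\mathrm{BQP}^{m,n}$

The constraints (1.1) give $0\le z_{i,j}\le x_i\le 1-(y_j-z_{i,j})\le1$, and likewise for $y_j$. Thus both polytopes lie in the unit cube.

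For $R\subseteq I\cup J$, let $\omega^R$ be the point whose part $(x,y)$ is the incidence vector of $R$ and which has $z_{i,j}=x_iy_j$. These are exactly the integer solutions of (1.1). The points $\omega^\emptyset$, $\omega^{\{i\}}$, $\omega^{\{j\}}$ and $\omega^{\{i,j\}}$, for $i\in I$ and $j\in J$, affinely span $\mathbb R^{m+n+mn}$. Hence both polytopes are full-dimensional.

For $S_1\subseteq I$ and $S_2\subseteq J$, put

$$x(S_1)=\sum_{i\in S_1}x_i,\qquad y(S_2)=\sum_{j\in S_2}y_j,\qquad z(S_1:S_2)=\sum_{i\in S_1,\ j\in S_2}z_{i,j}.$$

**Lemma 2.1.** *Let $\omega\in\mathrm{BQP}^{m,n}_{LP}$, $S_1\subseteq I$ and $\emptyset\ne S_2\subseteq J$. Let $p$, $q$ and $r$ be the averages of $x$ over $S_1$, of $y$ over $S_2$ and of $z$ over $S_1\times S_2$, an empty average being zero. Then*

$$\lambda_0=1-p-q+r,\qquad\lambda_1=p-r,\qquad\lambda_2=q-r,\qquad\lambda_3=r$$

*are nonnegative and sum to one.*

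*Proof.* The sum is identically one. If $S_1\neq\emptyset$, the four numbers are the averages over $S_1\times S_2$ of the four expressions in (1.1). If $S_1=\emptyset$, they are $1-q,\,0,\,q,\,0$. □

### 2.1. Partial Linear Relaxations

This subsection is not needed for the main theorem. Let $\mathrm{BQP}^{m,n}_x$ be the convex hull of the points of $\mathrm{BQP}^{m,n}_{LP}$ with $x$ integral, and define $\mathrm{BQP}^{m,n}_y$ and $\mathrm{BQP}^{m,n}_z$ in the same way. The next result is proved in [11] by two total unimodularity arguments. We use instead the interval method of Zuckerberg [12], in the form presented in [6].

**Proposition 2.2.** $\mathrm{BQP}^{m,n}_x=\mathrm{BQP}^{m,n}_y=\mathrm{BQP}^{m,n}_z=\mathrm{BQP}^{m,n}$.

*Proof.* Each of the first three sets contains the fourth. Conversely, let $\omega\in\mathrm{BQP}^{m,n}_{LP}$ have $x$, $y$ or $z$ integral. By (1.1),

$$\max\{0,x_i+y_j-1\}\le z_{i,j}\le\min\{x_i,y_j\}.$$

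The first inequality is an equality. This is clear if $z_{i,j}=0$. Otherwise $x_i$ or $y_j$ equals one, and the two bounds coincide.

For $t\in[0,1]$, let $R(t)=\{i\in I:t<x_i\}\cup\{j\in J:t>1-y_j\}$. The values of $t$ for which $R(t)$ contains $i$, contains $j$, or contains both form intervals of lengths $x_i$, $y_j$ and $z_{i,j}$, respectively. Therefore $\omega=\int_0^1\omega^{R(t)}\,dt\in\mathrm{BQP}^{m,n}$. □

## 3. Rounded Clique Inequalities

Let $S_1\subseteq I$ and $S_2\subseteq J$ have sizes $h$ and $k$, where $s:=h+k\ge3$. Either set may be empty. Let $\alpha$ be an integer with $1\le\alpha\le s-2$. For every integer $t$, including negative ones, write

$$b(t)=\frac{t(t-1)}2 .$$

Then $b(t)\ge0$, with equality exactly when $t\in\{0,1\}$. The *rounded clique inequality* of [11] is

$$RCq(\omega):=\alpha x(S_1)+\alpha y(S_2)-z(S_1:S_2)\ \le\ \beta:=\frac{\alpha(\alpha+1)}2+b(h)+b(k). \tag{3.1}$$

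We call it *tight* for a polytope if some point of the polytope satisfies it with equality. The following is [11, Theorem 3.13], with the tightness condition stated as an equivalence and with the relaxation included in all three parts.

**Theorem 3.1.** *Let $P$ be $\mathrm{BQP}^{m,n}$ or $\mathrm{BQP}^{m,n}_{LP}$.*

(i) *The inequality (3.1) is valid for $P$.*

(ii) *It is tight for $P$ if and only if $S_1$ or $S_2$ is a singleton and $\alpha=s-2$.*

(iii) *It does not define a facet of $P$.*

*Proof.* By symmetry, assume $h\le k$, so that $k\ge2$. Take $\omega\in P$ and use the notation of Lemma 2.1. Since $p=\lambda_1+\lambda_3$, $q=\lambda_2+\lambda_3$ and $r=\lambda_3$,

$$RCq(\omega)=\alpha hp+\alpha kq-hkr=\lambda_1\,\alpha h+\lambda_2\,\alpha k+\lambda_3\,(\alpha s-hk). \tag{3.2}$$

Subtract this from $\beta=(\lambda_0+\lambda_1+\lambda_2+\lambda_3)\beta$. Using $b(t-\alpha)=b(t)-\alpha t+\alpha(\alpha+1)/2$ and $b(s)=b(h)+b(k)+hk$, we obtain

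$$\boxed{\ \beta-RCq(\omega)=\lambda_0\,\beta+\lambda_1\big[b(h-\alpha)+b(k)\big]+\lambda_2\big[b(k-\alpha)+b(h)\big]+\lambda_3\,b(s-\alpha).\ } \tag{3.3}$$

Every term on the right is nonnegative, which proves (i).

The coefficients of $\lambda_0$, $\lambda_1$ and $\lambda_3$ are positive, because $\alpha\ge1$, $k\ge2$ and $s-\alpha\ge2$. Hence (3.3) vanishes if and only if $\lambda_2=1$ and both $h$ and $k-\alpha$ belong to $\{0,1\}$. As $h+(k-\alpha)=s-\alpha\ge2$, the latter condition means $h=k-\alpha=1$, that is, $h=1$ and $\alpha=s-2$. The value $\lambda_2=1$ is attained at $\omega^{S_2}\in P$. This proves (ii).

Finally, $\lambda_2=1$ forces $q=1$, so every point of $P$ with $RCq(\omega)=\beta$ has $y_j=1$ for all $j\in S_2$. These are $k\ge2$ independent equations. Since $P$ is full-dimensional, (iii) follows. □

The same computation gives more information.

**Corollary 3.2.** *Let $P$ be $\mathrm{BQP}^{m,n}$ or $\mathrm{BQP}^{m,n}_{LP}$, and assume $h\le k$. Then*

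$$\max_{\omega\in P}RCq(\omega)=\max\{\alpha k,\ \alpha s-hk\}.$$

*If $S_1=\{u\}$ and $\alpha=s-2$, the face of $P$ defined by (3.1) is*

$$\{\omega\in P:\ x_u=0\text{ and }y_j=1\text{ for all }j\in S_2\}.$$

*Proof.* By (3.2), $RCq(\omega)$ is a convex combination of $0$, $\alpha h$, $\alpha k$ and $\alpha s-hk$. These values are attained at $\omega^\emptyset$, $\omega^{S_1}$, $\omega^{S_2}$ and $\omega^{S_1\cup S_2}$, and $0\le\alpha h\le\alpha k$. This gives the maximum.

In the tight case, the face is given by $\lambda_2=1$. Since $0\le r\le p$, this is equivalent to $p=0$ and $q=1$. □

The corollary explains why the hardest case of the earlier proof disappears. For $\alpha\le h\le k$, the argument in [11] bounds $RCq$ by $hk$ or by $\alpha s-h$, and needs its thresholds to show that one of these bounds is at most $\beta$. The true maximum in this range is $\alpha k$, and $\beta-\alpha k=b(k-\alpha)+b(h)$ is visibly nonnegative.

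## 4. Conclusion

For every rounded clique inequality, with $|S_1|+|S_2|\ge3$ and integer $1\le\alpha\le|S_1|+|S_2|-2$, the identity (3.3) settles the following.

- **Validity:** the inequality holds on $\mathrm{BQP}^{m,n}_{LP}$.
- **Tightness:** equality is attainable exactly when $S_1$ or $S_2$ is a singleton and $\alpha=|S_1|+|S_2|-2$.
- **Facets:** the inequality defines a facet of neither $\mathrm{BQP}^{m,n}$ nor $\mathrm{BQP}^{m,n}_{LP}$.

The proof uses only the defining constraints (1.1), full dimensionality, and the nonnegativity of a product of two consecutive integers.

## References

[1] J.-D. Bancal, N. Gisin and S. Pironio, Looking for symmetric Bell inequalities, *arXiv:1004.4146*.

[2] A. Bärmann, A. Martin and O. Schneider, The bipartite Boolean quadric polytope with multiple-choice constraints, *arXiv:2009.11674*.

[3] R. Bödi, K. Herr and M. Joswig, Algorithms for highly symmetric linear and integer programs, *arXiv:1012.4941*.

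[4] N. Boland, S.S. Dey, T. Kalinowski, M. Molinaro and F. Rigterink, Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions, *Mathematical Programming*, **162** (2017), 523–535.

[5] A. Del Pia, J. Linderoth and H. Zhu, Relaxations and cutting planes for linear programs with complementarity constraints, *arXiv:2208.01244*.

[6] A. Gupte, T. Kalinowski, F. Rigterink and H. Waterer, Extended formulations for convex hulls of some bilinear functions, *arXiv:1702.04813*.

[7] J. Luedtke, M. Namazifar and J. Linderoth, Some results on the strength of relaxations of multilinear functions, *Mathematical Programming*, **136** (2012), 325–351.

[8] G.P. McCormick, Computability of global solutions to factorable nonconvex programs: Part I, Convex underestimating problems, *Mathematical Programming*, **10** (1976), 147–175.

[9] M. Padberg, The Boolean quadric polytope: some characteristics, facets and relatives, *Mathematical Programming*, **45** (1989), 139–172.

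[10] P. Sripratak, The Bipartite Boolean Quadratic Programming Problem, *Ph.D. Thesis*, Simon Fraser University (2014).

[11] P. Sripratak, A.P. Punnen and T. Stephen, The bipartite Boolean quadric polytope, *Discrete Optimization*, **44** (2022), 100657.

[12] M. Zuckerberg, Geometric proofs for convex hull defining formulations, *Operations Research Letters*, **44** (2016), 625–629.
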